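\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tA}{\tilde{A}}
\title[Networks with one fixed convolution filter]{Universal Approximation on
Decaying Signals by Neural Networks with One Fixed Convolution Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study logistic networks whose only spatial operation is convolution with one
fixed probability density $\mu$. A layer may apply any power of this
convolution. We assume that $\mu$, possibly after an exponential tilt, has mean
zero and decays exponentially. On $\Z^d$, for every such filter whose support
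generates the lattice, five hidden layers approximate every continuous operator
that commutes with translations and with the linear symmetries of $\mu$. The
approximation is uniform on compact sets of signals vanishing at infinity. On
$\R^d$, for filters with a finite symmetry group, we give a necessary and
sufficient condition on the moments for the same conclusion with $d+4$ layers.
The condition always holds when $d\le3$. It also holds, and five layers suffice,
for all products of non-Gaussian densities, including the three logistic
operators of Arif and Yurdakadim at any single scale. For bounded signals without
decay, no finite set of scales of their basic operator is enough, while with all
scales two hidden layers are necessary and sufficient.
\end{abstract}
\maketitle

\section{Introduction and Motivation}

A convolutional neural network alternates two operations. A filter collects
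information from nearby positions, and an activation function transforms it at
each position separately. The filters are usually trained. Experiments suggest
that they need not be: image models perform well with plain average pooling as
their spatial operation \cite{Yu}, or with random filters that are never updated
\cite{GK}.

Approximation theory has studied fixed filters for a long time, under the name of
neural network operators \cite{CE}, \cite{An97}. Operators of convolution type
with a logistic kernel were considered by Anastassiou \cite{An24}. Arif and
Yurdakadim \cite{AY} introduced symmetrized and deformed versions, estimated their
distance to the identity, and showed that iteration does not worsen the order of
this estimate. These iterates are linear, so they remain convolutions. The
question behind them is what a deep model built from such an operator can
approximate, once activations are placed between the convolutions.

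The universality theorems for convolutional networks known to us choose the
filters according to the target \cite{Zhou}, \cite{LSL}, \cite{Ya}. In particular,
Yarotsky \cite{Ya} approximates in this way all continuous translation equivariant
maps of $L^2$. Lanthaler, Li and Stuart \cite{LLS} show that one averaging
operation suffices on a bounded domain, but their network receives the coordinates
of the point as an input. Sharp et al.\ \cite{Sh} use diffusion at learned times
and observe that it gives radial convolutions. There is also a reason to expect a
negative answer. A network with a fixed filter is a message passing network, and
such networks are not universal on general graphs \cite{Mo}.

In this paper we show that, for signals vanishing at infinity, one fixed filter is
usually enough. We treat nonnegative filters that have mean zero and exponential
decay after an exponential tilt, and we allow any power of the filter in a layer.
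On $\Z^d$, if the support of such a filter generates the lattice, five hidden
layers approximate every continuous operator having the symmetries of the filter
(Theorem~\ref{t2}). This covers $3\times3$ average pooling. On $\R^d$ we determine
exactly which of these filters with a finite symmetry group are universal
(Theorems~\ref{t1} and~\ref{t3}). Section~4 applies the results to the operators
of \cite{AY} and describes what changes for signals that do not decay. The results
are qualitative: we give no bound on the width or on the powers used. Filters that
change sign or have an infinite symmetry group are not treated.

The idea of the proof is that the network builds its own coordinates. High powers
of the filter give the distance to a centre of the signal. Filtering functions of
this distance reveals the moments of the filter, and these fix a distant point up
to symmetry. Since the quantities involved are polynomials, information obtained
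far away extends to the whole space. A centre of mass was used as an anchor for
finite point clouds in \cite{DR}, and it has been observed experimentally that
convolutional networks encode position \cite{IJB}. The reduction to a separation
property is standard \cite{KP}. Algebras of polynomials closed under the Laplacian
are taken from Mendes and Radeschi \cite{MR}.

\section{Preliminaries}

For $q,\beta>0$ and $B>1$, the functions used in \cite{AY} are
\[
\nu_{q,\beta}(x)=\frac1{1+qB^{-\beta x}},\quad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}2,\quad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\]
We fix the parameters and use $\nu=\nu_{q,\beta}$ as the activation function.

Let $\X$ be $\R^d$ with Lebesgue measure or $\Z^d$ with counting measure. In both
cases we write integrals. A \emph{filter} is a probability density $\mu$ on $\X$,
and $Af=\mu*f$. We call $\mu$ \emph{admissible} if, for some $\theta\in\R^d$ and
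$C,\varepsilon>0$, the function $E(h)=e^{\langle\theta,h\rangle}$ satisfies
\begin{equation}\label{adm}
E(h)\mu(h)\le Ce^{-\varepsilon|h|},\qquad \int h\,E(h)\mu(h)\,dh=0,
\end{equation}
and if, when $\X=\Z^d$, the support of $\mu$ generates the group $\Z^d$. The vector
$\theta$ is the unique minimizer of the strictly convex function
$\int e^{\langle\theta,h\rangle}\mu(h)\,dh$. Condition \eqref{adm} holds with
$\theta=0$ for a filter with mean zero and exponential decay. It also holds for a
bounded, compactly supported filter if $0$ is interior to the convex hull of the
support. Some condition of this kind is needed, since a filter supported in a
half-space through $0$ sees only one side of a point.

Let $H$ be the group of invertible linear maps preserving the measure $\mu(h)\,dh$.
Let $\mathcal G$ consist of the maps $x\mapsto\gamma x+t$ with $\gamma\in H$ and
$t\in\X$. An operator $T$ is \emph{equivariant} if
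$T(f\circ\sigma)=(Tf)\circ\sigma$ for all $\sigma\in\mathcal G$.

Let $\cN_0$ contain only the identity operator. For $L\ge1$, let $\cN_L$ be the
linear span of the operators
\begin{equation}\label{net}
f\longmapsto\nu\Big(b+\sum_{j=1}^J w_jA^{r_j}N_jf\Big),\qquad
b,w_j\in\R,\quad r_j\ge0,\quad N_j\in\cN_{L-1}.
\end{equation}
These are the \emph{networks with $L$ hidden layers}, and all of them are
equivariant. Let $C_0$ be the space of continuous functions on $\X$ vanishing at
infinity, with the uniform norm. We say that $\mu$ is \emph{universal at depth $L$}
if, for every continuous equivariant $T:C_0\to C_0$ and every compact
$K\subset C_0$,
\[
\inf_{N\in\cN_L}\ \sup_{f\in K}\|Nf-Tf\|_\infty=0 .
\]

From now on $\mu$ is admissible. If $\X=\Z^d$ we may assume that $\mu(0)>0$.
Indeed, passing to $(\delta_0+\mu)/2$ changes neither $H$ nor $\theta$, and powers
of $(I+A)/2$ are combinations of powers of $A$. Put $M=\int E\mu$,
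$\tmu=E\mu/M$ and $\tA u=\tmu*u$. Then
\begin{equation}\label{tilt}
A^ru=M^rE^{-1}\tA^r(Eu).
\end{equation}
After a linear change of variables, $\tmu$ has identity covariance, and $\X$ is
$\R^d$ or a lattice. By the uniqueness of $\theta$, the group $H$ preserves $E$ and
$\tmu$. Hence $H\subset O(d)$ and $H\X=\X$.

We write $\rho(x)=|x|^2$ and
\[
m_j(x)=\int\langle x,h\rangle^j\tmu(h)\,dh,\qquad\text{so that }m_2=\rho .
\]
Because of the exponential decay, these polynomials determine $\tmu$, and the
numbers $m_j(x)$ determine the law of $\langle x,h\rangle$ under $\tmu$. In
particular, $H$ consists exactly of the orthogonal maps that preserve
$\langle\theta,x\rangle$ and all $m_j$.

Let $\cQ_0$ be the algebra generated by $1$, $\langle\theta,x\rangle$ and the
$m_j$. Let $\cQ_{i+1}$ be the algebra generated by $\cQ_i$ and $\Delta\cQ_i$, and
put $\cQ=\bigcup_i\cQ_i$. Each of these algebras is spanned by homogeneous
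$H$-invariant polynomials. For $P,P'\in\cQ_i$ we have
\[
2\langle\nabla P,\nabla P'\rangle=\Delta(PP')-P\Delta P'-P'\Delta P\in\cQ_{i+1}.
\]
The \emph{rank} of an algebra is the largest number of its elements whose gradients
are independent at some point. Define
\[
\ell(\mu)=\min\{i:\ \cQ_i\text{ has rank }d\}\in\{0,1,\dots\}\cup\{\infty\}.
\]
If $\ell(\mu)$ is finite, then $\ell(\mu)\le d-1$. To see this, suppose that
$\cQ_i$ and $\cQ_{i+1}$ have the same rank $k$, attained by
$\pi=(\pi_1,\dots,\pi_k)$ from $\cQ_i$. On a small open set every element of
$\cQ_{i+1}$ is a smooth function of $\pi$. This includes $\Delta\pi_a$ and
$\langle\nabla\pi_a,\nabla\pi_b\rangle$. By the chain rule the functions of $\pi$
are closed under $\Delta$, so $\cQ$ also has rank $k$. Thus the rank, which starts
from at least $1$, increases strictly until it stops for good.

\begin{proposition}\label{p1}
{\rm(i)} If $V$ is a linear space of bounded functions on a set, then the uniform
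closure of $\operatorname{span}\{\nu(b+v):b\in\R,\ v\in V\}$ is the closed algebra
generated by $V$ and $1$.

{\rm(ii)} Let $L\ge1$. Suppose that, whenever $f,g\in C_0$ and $x,y\in\X$ satisfy
$Nf(x)=Ng(y)$ for all $N\in\cN_L$, there is $\sigma\in\mathcal G$ with
$g\circ\sigma=f$ and $\sigma x=y$. Then $\mu$ is universal at depth $L$.
\end{proposition}

\begin{proof}
(i) By Cybenko's theorem \cite{Cy}, the functions $\nu(b+\langle w,z\rangle)$ span
a dense subspace of the continuous functions on any compact subset of $\R^n$. Apply
this with $z=(v_1,\dots,v_n)$, $v_i\in V$. The other inclusion follows from the
Weierstrass theorem.

(ii) Consider the compact space $K\times(\X\cup\{\infty\})$. The functions
$(f,x)\mapsto Nf(x)$ and $(f,x)\mapsto Tf(x)$ extend continuously to it. At
$x=\infty$ they take the values that they have on the zero signal. By (i), the
closure of the functions of the first kind is an algebra containing $1$. By
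hypothesis and equivariance, $Tf(x)$ has the same value at any two points that this
algebra does not separate. The Stone--Weierstrass theorem completes the proof.
\end{proof}

The first part of the next statement is a form of the Edgeworth expansion
\cite{BR}.

\begin{proposition}\label{p2}
There are $H$-invariant polynomials $p_k=c_k\rho^k+(\text{terms of lower degree})$,
with $c_k\ne0$ and $c_0>0$, such that
\begin{equation}\label{edge}
r^{d/2}\tmu^{*r}(x)\sim\sum_{k\ge0}r^{-k}p_k(x)\qquad(r\to\infty)
\end{equation}
as an asymptotic expansion, uniformly on bounded subsets of $\X$. If $\varsigma$ is
a compactly supported signed measure on $\R^d$ and $p_k*\varsigma=0$ for all $k$,
then $\varsigma=0$.
\end{proposition}

\begin{proof}
The Fourier transform of $\tmu$ is square integrable on the dual group. Outside any
neighbourhood of $0$ its modulus is at most a constant less than $1$; on a lattice
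this uses $\mu(0)>0$. So, up to an exponentially small error, Fourier inversion for
$\tmu^{*r}$ involves only small frequencies $\xi$. Substitute $\xi=\eta/\sqrt r$.
The integrand becomes
\[
e^{-|\eta|^2/2}\exp\Big(\frac{i\langle\eta,x\rangle}{\sqrt r}
+\sum_{j\ge3}\frac{\kappa_j(-i\eta)}{j!\,r^{j/2-1}}\Big),
\]
where $\kappa_j$ is the homogeneous cumulant polynomial of degree $j$. Expand the
second factor in powers of $r^{-1/2}$. The coefficient of $r^{-j/2}$ is a
polynomial in $\eta$ with the parity of $j$. Its part of highest degree in $x$ is
$(i\langle\eta,x\rangle)^j/j!$. The odd terms integrate to zero, and the even terms
give \eqref{edge}. The $p_k$ are $H$-invariant because the expansion is unique.

If $\varsigma\ne0$, let $j$ be the least integer for which
$P(\xi)=\int\langle\xi,z\rangle^j\,d\varsigma(z)$ is not identically zero. By
Taylor's formula, the part of degree $2k-j$ of $p_k*\varsigma$ is a nonzero
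constant times $P(\partial)\rho^k$. If all these parts vanish, then
$P(\partial)e^{-\rho}=0$. Taking Fourier transforms gives $P=0$, a contradiction.
\end{proof}

\section{Main Results}

Fix $f,g\in C_0$. We write $x\sim_Ly$ if $Nf(x)=Ng(y)$ for all $N\in\cN_L$. A pair
$(u,u')$ of Borel functions is \emph{$L$-matched} if $u(x)=u'(y)$ whenever
$x\sim_Ly$. A pointwise function of $L$-matched pairs is again $L$-matched. Since
$\nu$ is injective, $x\sim_{L+1}y$ implies
\begin{equation}\label{step}
A^rNf(x)=A^rNg(y)\qquad(N\in\cN_L,\ r\ge0).
\end{equation}
In particular, $L$-matched pairs are $(L+1)$-matched.

\begin{proposition}\label{p3}
Let $L\ge1$ and let $(u,u')$ be $L$-matched.

{\rm(i)} The pair $(A^ru,A^ru')$ is $(L+1)$-matched, provided that the integrals
converge absolutely.

{\rm(ii)} If $u,u'$ are continuous with compact support, then
$\big(E^{-1}\,p_k*(Eu),\ E^{-1}\,p_k*(Eu')\big)$ is $(L+1)$-matched for every $k$.
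\end{proposition}

\begin{proof}
Let $\Phi=(Nf)_N$ and $\Phi'=(Ng)_N$, where $N$ runs over the countably many
networks in $\cN_L$ with rational parameters. Then $z\sim_Lz'$ if and only if
$\Phi(z)=\Phi'(z')$. Let $x\sim_{L+1}y$, and let $\phi$ be a polynomial in finitely
many coordinates. By Proposition~\ref{p1}(i), applied on two disjoint copies of
$\X$, the pair $(\phi(\Phi),\phi(\Phi'))$ is a uniform limit of pairs $(Nf,Ng)$
with $N\in\cN_L$. So \eqref{step} gives
$A^r\phi(\Phi)(x)=A^r\phi(\Phi')(y)$.

Let $Z$ and $Z'$ have the laws of $x-h$ and $y-h$, where $h$ has law $\mu^{*r}$. We
have shown that $\Phi(Z)$ and $\Phi'(Z')$ have the same law on a countable product
of compact intervals. Conditioning on this common variable, we can couple $Z$ and
$Z'$ so that $\Phi(Z)=\Phi'(Z')$ almost surely. Then $u(Z)=u'(Z')$ almost surely,
and taking expectations proves (i). For (ii), insert \eqref{tilt} and \eqref{edge}
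in (i) and compare the coefficients of the two expansions.
\end{proof}

\begin{proposition}\label{p4}
If $\ell=\ell(\mu)<\infty$, then $H$ is finite. Moreover, there are a finite tuple
$\tau$ of homogeneous elements of $\cQ_{\ell+1}$ and a unit vector $v$ such that
$d\tau(v)$ is injective and $\tau^{-1}(\tau(v))=Hv$.
\end{proposition}

\begin{proof}
Choose homogeneous $\pi_1,\dots,\pi_d\in\cQ_\ell$ such that
$O=\{\det d\pi\ne0\}$ is not empty. Its complement is a null set. The orbits of the
compact group $H$ in $O$ lie in fibres of $\pi$, so they are discrete. Hence the
Lie algebra of $H$ annihilates an open set, and $H$ is finite.

Consider the family consisting of the $\pi_a$, the
$\langle\nabla\pi_a,\nabla\pi_b\rangle$, $\langle\theta,x\rangle$ and all $m_j$. By
Hilbert's basis theorem, a finite subfamily $\tau$ containing the $\pi_a$ has the
same fibres as the whole family. If $x\in O$ and $\tau(y)=\tau(x)$, then $y\in O$,
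because the Gram determinants agree.

The set $\{(x,y)\in O\times O:\pi(x)=\pi(y)\}$ is covered by the graphs of
countably many analytic maps $S$, each defined on a ball and satisfying
$\pi\circ S=\pi$. For each $S$, the equation $\tau\circ S=\tau$ holds either on a
null set or identically. In the second case, the relation
$d\pi(x)=d\pi(Sx)\,dS(x)$ and the equality of the Gram matrices show that $dS(x)$
is orthogonal. So $S$ is the restriction of a Euclidean isometry. It preserves
$\rho$, hence is linear, and it preserves $\langle\theta,x\rangle$ and all $m_j$.
Thus $S\in H$. It follows that $\tau^{-1}(\tau(v))=Hv$ for almost every $v\in O$.
By homogeneity we can take $|v|=1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t1}
Let $\mu$ be an admissible filter with $\ell(\mu)<\infty$. Then $\mu$ is universal
at depth $\ell(\mu)+5$ and at every greater depth, in particular at depth $d+4$.
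\end{theorem}

\begin{proof}
Put $\ell=\ell(\mu)$ and $L=\ell+4$, and suppose that $x_0\sim_{L+1}y_0$. By
Proposition~\ref{p1}(ii), it is enough to find $\sigma\in\mathcal G$ with
$g\circ\sigma=f$ and $\sigma x_0=y_0$.

\emph{Step 1: the centres.} For $\phi\in C_c(\R\setminus\{0\})$, the functions
$\phi(f)$ and $\phi(g)$ have compact support and form a $1$-matched pair. Put
\[
F_{k,\phi}=p_k*(E\phi(f)),\qquad F'_{k,\phi}=p_k*(E\phi(g)).
\]
These are polynomials on $\R^d$. By Proposition~\ref{p3}(ii), the pair
$(E^{-1}F_{k,\phi},E^{-1}F'_{k,\phi})$ is $2$-matched. Taking $k=0$ and $\phi\ge0$
at $(x_0,y_0)$, we see that $f=0$ if and only if $g=0$. In that case a translation
serves as $\sigma$.

Otherwise choose $\phi\ge0$ for which the constants $F_{0,\phi}$ and $F'_{0,\phi}$
are positive. Take the logarithm of the pair with $k=0$, and the quotient of the
pairs with $k=1$ and $k=0$. This shows that
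\[
\big(\langle\theta,x\rangle,\ \langle\theta,y\rangle+\alpha\big)
\quad\text{and}\quad\big(|x-c|^2,\ |y-c'|^2+b\big)
\]
are $2$-matched, for some $c,c'\in\R^d$ and $\alpha,b\in\R$. Move the origin to $c$
for $f$ and to $c'$ for $g$, and rename $\alpha$ accordingly. The signals now live
on $\X_1=\X-c$ and $\X_2=\X-c'$. We keep the notation $E$, $F_{k,\phi}$,
$F'_{k,\phi}$ in the new coordinates. Formula \eqref{tilt} and
Proposition~\ref{p3} are not affected.

The pair $(E,e^\alpha E)$ is $2$-matched. So \eqref{tilt} and
Proposition~\ref{p3}(i) give, for pairs of at most polynomial growth and $n\ge2$,
\begin{equation}\label{tA}
(u,u')\text{ is $n$-matched}\ \Longrightarrow\
(\tA^ru,\tA^ru')\text{ is $(n+1)$-matched}.
\end{equation}
Evaluate this at $(x_0,y_0)$ and use the first term of \eqref{edge}. We get
$\int_{\X_1}u=\int_{\X_2}u'$ for every $2$-matched pair of continuous functions
with compact support. Hence the proper maps $(\rho,\langle\theta,\cdot\rangle)$ on
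$\X_1$ and $(\rho+b,\langle\theta,\cdot\rangle+\alpha)$ on $\X_2$ have the same
image measure in $\R^2$. In particular, for $t>0$,
\[
\int_{\X_1}e^{-t\rho}=e^{-tb}\int_{\X_2}e^{-t\rho},\qquad
\int_{\X_1}\langle\theta,\cdot\rangle e^{-t\rho}
=e^{-tb}\int_{\X_2}(\langle\theta,\cdot\rangle+\alpha)e^{-t\rho}.
\]
As $t\to0$, we have $\int_{\X_i}e^{-t\rho}=Ct^{-d/2}+o(t)$ with the same $C>0$ for
$i=1,2$, and $\int_{\X_i}\langle\theta,\cdot\rangle e^{-t\rho}=o(t)$. This is exact
on $\R^d$, and follows from Poisson summation on a lattice. Therefore $b=\alpha=0$.
We conclude that the pairs
\begin{equation}\label{two}
(\rho,\rho),\quad(\langle\theta,\cdot\rangle,\langle\theta,\cdot\rangle),\quad
(E,E),\quad(F_{k,\phi},F'_{k,\phi})
\end{equation}
are $2$-matched, for all $k$ and $\phi$.

\emph{Step 2: the moments.} We claim that for every homogeneous $P\in\cQ_i$ of
degree $n$ there is an $H$-invariant polynomial $R$ such that $\deg(R-P)<n$ and
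$(R,R)$ is $(i+3)$-matched. This property is preserved by products, and by linear
combinations in a fixed degree. It holds for $\langle\theta,x\rangle$. It holds for
$m_n$ by \eqref{tA}, because
\[
\sum_{j=0}^n\binom nj(-\rho)^{n-j}\tA(\rho^j)
=\int\big(|h|^2-2\langle x,h\rangle\big)^n\tmu(h)\,dh
=(-2)^nm_n+\text{lower terms}.
\]
This settles $i=0$. If $R$ corresponds to $P$, then $2(\tA R-R)$ equals $\Delta P$
plus terms of degree less than $n-2$, since $\tmu$ has mean zero and identity
covariance. The claim follows by induction from \eqref{tA}.

\emph{Step 3: coordinates far from the centre.} Take $\tau$ and $v$ from
Proposition~\ref{p4}. Step 2 gives polynomials $R_a$ corresponding to the
components $\tau_a$, and each $(R_a,R_a)$ is $L$-matched. As $s\to\infty$, the
$H$-invariant maps
\[
R^s(x)=\big(s^{-\deg\tau_a}R_a(sx)\big)_a
\]
converge to $\tau$ in $C^1$ on bounded sets. So there is an open ball $U$ about $v$
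on which $R^s$ is injective for all large $s$. On the part of the unit sphere
outside $HU$, the distance from $\tau$ to $\tau(v)$ is bounded below. Hence there
are a smaller ball $U_0$ about $v$ and $s_0>0$ with the following property. If
$s>s_0$, $|x|=|y|=1$, $x\in U_0$ and $R^s(x)=R^s(y)$, then $y\in HU$, and therefore
$y\in Hx$. Let
\[
\Omega=\{sx:\ s>s_0,\ |x|=1,\ x\in HU_0\}.
\]
This set is open and $H$-invariant. Since $x\sim_Ly$ implies $|x|=|y|$, we obtain
\begin{equation}\label{far}
x\sim_Ly\ \text{ and }\ (x\in\Omega\text{ or }y\in\Omega)
\quad\Longrightarrow\quad y\in Hx .
\end{equation}

\emph{Step 4: the signals are congruent.} Let
\[
\Gamma=\{\gamma\in H:\ \gamma\X_1=\X_2\text{ and }g\circ\gamma=f\}.
\]
Suppose that $\gamma\in H$ satisfies $F'_{k,\phi}\circ\gamma=F_{k,\phi}$ for all
$k$ and $\phi$. By Proposition~\ref{p2}, $\gamma$ maps the measure $E\phi(f)\,dx$
on $\X_1$ to the measure $E\phi(g)\,dy$ on $\X_2$, for every $\phi$. Since
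$f\ne0$, the set $\gamma\X_1$ meets $\X_2$, and so equals it. Moreover
$\phi(g)\circ\gamma=\phi(f)$ for all $\phi$. Thus $\gamma\in\Gamma$.

For each $\gamma\in H\setminus\Gamma$ we can therefore choose $k$ and $\phi$ such
that the polynomial $F'_{k,\phi}\circ\gamma-F_{k,\phi}$ is not zero. Remove from
$\Omega$ the zero sets of these finitely many polynomials, together with their
images under $H$. Call the remaining open $H$-invariant set $\Omega'$. By
\eqref{two} and \eqref{far},
\begin{equation}\label{far2}
x\sim_Ly\ \text{ and }\ (x\in\Omega'\text{ or }y\in\Omega')
\quad\Longrightarrow\quad y\in\Gamma x .
\end{equation}
The set $\Omega$ contains arbitrarily large balls. So no nonzero polynomial
vanishes on $\Omega\cap\X_1$, and the same is then true of $\Omega'\cap\X_1$. In
particular there is $\chi\in C_c(\Omega')$ with $\chi\ge0$ and $\int_{\X_1}\chi>0$.
If $\Gamma$ were empty, $(\chi,0)$ would be $L$-matched by \eqref{far2}.
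Proposition~\ref{p3}(ii) with $k=0$, evaluated at $(x_0,y_0)$, would then give
$\int_{\X_1}E\chi=0$. This is impossible, so $\Gamma$ contains an element
$\gamma_0$.

\emph{Step 5: the base points.} Replace $g$ by $g\circ\gamma_0$ and $y_0$ by
$\gamma_0^{-1}y_0$. Now $\X_1=\X_2$, $f=g$, and $\Gamma$ is a group. For
$\chi\in C_c(\Omega')$ put $u=E^{-1}\sum_{\gamma\in\Gamma}\chi\circ\gamma^{-1}$. By
\eqref{far2}, the pair $(u,u)$ is $L$-matched. Proposition~\ref{p3}(ii) and
$E(x_0)=E(y_0)$ give
\[
\int_{\X_1}\chi(z)\sum_{\gamma\in\Gamma}
\big(p_k(x_0-\gamma z)-p_k(y_0-\gamma z)\big)\,dz=0 .
\]
The sum is a polynomial in $z$ that vanishes on $\Omega'\cap\X_1$, so it vanishes
identically. Since $p_k$ is $H$-invariant, this says that $p_k*\varsigma=0$ for all
$k$, where
\[
\varsigma=\sum_{\gamma\in\Gamma}\big(\delta_{-\gamma x_0}-\delta_{-\gamma y_0}\big).
\]
By Proposition~\ref{p2}, $\varsigma=0$. So $y_0=\gamma x_0$ for some
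$\gamma\in\Gamma$. In the original coordinates, the required map is
$\sigma(x)=c'+\gamma_0\gamma(x-c)$. It maps $\X$ onto $\X$, so it belongs to
$\mathcal G$.
\end{proof}

In the cases of most interest the hypothesis on $\ell(\mu)$ holds automatically.

\begin{theorem}\label{t2}
Let $\mu$ be an admissible filter.
\begin{itemize}
\item[(i)] If $\X=\Z^d$, then $\mu$ is universal at depth $5$.
\item[(ii)] If $\X=\R^d$ and $\mu(h)=\psi_1(h_1)\cdots\psi_d(h_d)$, where no $\psi_i$
is Gaussian, then $\mu$ is universal at depth $5$.
\item[(iii)] If $\X=\R^d$, $d\le3$ and $H$ is finite, then $\mu$ is universal at
depth $d+4$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $m_j(y)=m_j(x)$ for all $j$, then $\langle y,h\rangle$ and
$\langle x,h\rangle$ have the same law. So, for each $h$ in the support of $\mu$,
the number $\langle y,h\rangle$ lies in the countable set $\langle x,\X\rangle$.
The support spans $\R^d$, so there are only countably many such $y$. If $\cQ_0$ had
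rank less than $d$, some common level set of its elements would contain a curve.
Hence $\ell(\mu)=0$.

(ii) The filter $\tmu$ is again a product of non-Gaussian densities, and its
normalization only rescales the coordinates. Let $\kappa_{j,b}$ be the $j$th
cumulant of the $b$th factor. Cumulants are polynomials in moments, so
$\sum_b\kappa_{j,b}x_b^j\in\cQ_0$. By Marcinkiewicz's theorem \cite{Ma}, a
characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. Hence
each factor has infinitely many nonzero cumulants. Choose distinct
$j_1,\dots,j_d$ with $\kappa_{j_b,b}\ne0$. In the Jacobian
$\det\big(j_a\kappa_{j_a,b}x_b^{j_a-1}\big)_{a,b}$, different permutations give
different monomials, and the diagonal term is not zero. Hence $\ell(\mu)=0$.

(iii) Suppose that $\cQ$ has rank less than $d$, so that $d\ge2$. If all elements
of $\cQ$ are radial, then $H=O(d)$ is infinite. Otherwise some homogeneous
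$P\in\cQ$ is not constant on the unit sphere. Then $d=3$, and near a suitable point
of the sphere every element of $\cQ$ is a function of $\rho$ and $P$. So the length
of the spherical gradient of $P$ and its spherical Laplacian are functions of $P$
there. The level curves of $P$ are therefore parallel and have constant geodesic
curvature. They are arcs of circles about one axis. The rotation field about this
axis annihilates every element of $\cQ$ on an open set, hence everywhere. Again $H$
is infinite. This contradiction shows that $\ell(\mu)<\infty$.

In all three cases Theorem~\ref{t1} applies.
\end{proof}

\begin{remark}
For the average over $\{-1,0,1\}^d$, the group $H$ consists of the signed
permutations of the coordinates. If the same points carry pairwise distinct
positive weights, then $H$ is trivial. That single filter then gives every
continuous shift equivariant operator on $C_0(\Z^d)$.

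Also, $(\nu(\varepsilon t)-\nu(0))/(\varepsilon\nu'(0))\to t$ uniformly on bounded
sets as $\varepsilon\to0$. So a power $A^r$ can be spread over $r$ layers. The
approximation statements of Theorems~\ref{t1} and~\ref{t2} thus remain true with
$r_j\in\{0,1\}$ in \eqref{net}, if the depth is not restricted.
\end{remark}

Next we show that the condition of Theorem~\ref{t1} is also necessary.

\begin{theorem}\label{t3}
Let $\mu$ be an admissible filter on $\R^d$ with $H$ finite and
$\ell(\mu)=\infty$. Then there is a continuous equivariant $T:C_0\to C_0$ such
that, for $f=e^{-\rho}$,
\[
\inf_L\ \inf_{N\in\cN_L}\|Nf-Tf\|_\infty>0 .
\]
\end{theorem}

\begin{proof}
Call a complex function \emph{basic} if it agrees almost everywhere with a function
measurable for the $\sigma$-algebra generated by $\cQ$. Let $W$ be the complex span
of $\cQ e^{-\rho/2}$.

The space $W$ is dense among the basic functions in $L^2$. Indeed, let a basic
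$u\in L^2$ be orthogonal to $W$, and let $P\in\cQ$. The analytic function
$s\mapsto\int uPe^{-s\rho}$, $s>0$, has all derivatives zero at $s=1/2$, because
$\rho\in\cQ$. So it vanishes identically. The bounded functions $Pe^{-s\rho}$ are
closed under products and generate the $\sigma$-algebra. By the monotone class
theorem, the finite measure $ue^{-\rho}dx$ vanishes on this $\sigma$-algebra. Thus
$u=0$.

The space $W$ is preserved by $\Delta$ and by multiplication by elements of $\cQ$.
For homogeneous $P$ of degree $n$ we have the operator identity
\[
2^nn!\,P(\partial)=[\Delta,[\Delta,\dots,[\Delta,P]\dots]]
\qquad(n\text{ commutators}),
\]
which is the coefficient of $s^n$ in
$e^{s\Delta}Pe^{-s\Delta}=P(x+2s\partial)$ on polynomials. So
$P(\partial)e^{-\rho/2}\in W$ for $P\in\cQ$. Hence the Fourier transform and its
inverse preserve $W$, and therefore also the basic functions in $L^2$.

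The Fourier transform of $\tmu$ is bounded and basic, since its value at $\xi$ is
determined by the numbers $m_j(\xi)$. So $\tA$ preserves the basic functions in
$L^2$. The function $E$ is basic. Applying \eqref{tilt} to $u1_{\{\rho\le n\}}$ and
letting $n\to\infty$, we find that $A$ preserves the bounded basic functions. It
follows that $Nf$ is basic for every network $N$.

Since $\cQ$ has rank $k<d$, there is a chart with coordinates
$(\pi,\zeta)\in\R^k\times\R^{d-k}$ in which the elements of $\cQ$ depend only on
$\pi$. Each $Nf$ is basic and continuous, so in this chart it depends only on
$\pi$. As $H$ is finite, there are $x$ and $y\notin Hx$ with $Nf(x)=Nf(y)$ for all
$N$. The operator $Tu(z)=\max_{\gamma\in H}u(z-\gamma x)$ is continuous and
equivariant, and $Tf(x)=1>Tf(y)$.
\end{proof}

\begin{remark}
Such filters exist. On $\R^{16}$ there are symmetric matrices $S_0,\dots,S_8$ with
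$S_iS_j+S_jS_i=2\delta_{ij}I$ that generate the full matrix algebra; see \cite{Ra}.
Put $s_i(x)=\langle S_ix,x\rangle$. The algebra
$\mathcal C=\R[\rho,s_0,\dots,s_8]$ has rank at most $10$. It is closed under
$\Delta$, since $\Delta s_i=0$ and
$\langle\nabla s_i,\nabla s_j\rangle=4\delta_{ij}\rho$. Let $\mu$ be proportional to
$e^{-\rho/2}\sum_is_i^{2i+2}$. It is invariant under $-I$ and all $S_i$, so it has
mean zero and scalar covariance. Every $\gamma\in H$ satisfies
$\gamma^{-1}S_i\gamma=\pm S_i$, so $H$ is finite. As in the last proof, the Fourier
transform of $\mu$ lies in $\mathcal Ce^{-\rho/2}$. Hence $\cQ\subset\mathcal C$
and $\ell(\mu)=\infty$.
\end{remark}

\section{Iterated Logistic Operators with Activations}

The basic, Kantorovich and quadrature operators of \cite{AY} are
\begin{gather*}
\mathtt A_nf(x)=\int_\R f\Big(x-\frac hn\Big)\Psi(h)\,dh,\qquad
\mathtt A_n^*f(x)=n\int_0^{1/n}\mathtt A_nf(x+t)\,dt,\\
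\overline{\mathtt A_n}f(x)=\sum_{s=1}^mw_s\,\mathtt A_nf\Big(x+\frac s{nm}\Big),
\qquad w_s\ge0,\quad\sum_{s=1}^m w_s=1 .
\end{gather*}
On $\R^d$ we apply them in each variable and keep the notation. Put
$\lambda=\beta\ln B$ and $a=(\ln q)/\lambda$. Then $\Psi$ is the density of a sum of
three independent variables: a centred logistic variable of scale $1/\lambda$, a
uniform variable on $[-1,1]$, and $a$ times a random sign. So
\begin{equation}\label{mgf}
\int_\R e^{sh}\Psi(h)\,dh=\frac{\pi s/\lambda}{\sin(\pi s/\lambda)}\,
\frac{\sinh s}s\,\cosh(as)\qquad(|s|<\lambda).
\end{equation}

\begin{theorem}\label{t4}
Fix $d$, $n$, $q$, $\beta$ and $B$, and let $A$ be one of $\mathtt A_n$,
$\mathtt A_n^*$, $\overline{\mathtt A_n}$. Then its filter is universal at depth $5$
on $C_0(\R^d)$. The group $H$ consists of the signed permutations of the
coordinates for $\mathtt A_n$, and of the permutations for the other two operators.
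\end{theorem}

\begin{proof}
The filter is $\psi(h_1)\cdots\psi(h_d)$, where $\psi(h)$ lies between two positive
multiples of $e^{-n\lambda|h|}$. The moment generating function of $\psi$ tends to
infinity at $\pm n\lambda$, so it has an interior minimum. Hence the filter is
admissible, $\psi$ is not Gaussian, and Theorem~\ref{t2}(ii) applies.

By the proof of that theorem, every $\gamma\in H$ is orthogonal and preserves
$\sum_ix_i^j$ for some $j\ge3$. On the unit sphere, the modulus of this sum is
largest exactly at the points $\pm e_i$. So $\gamma$ is a signed permutation. For
$\mathtt A_n$ the function $\psi$ is even, and all signs occur. For the other two
operators $\psi$ has nonzero mean, which excludes changes of sign.
\end{proof}

In one variable, therefore, the iterates of a single Kantorovich operator, together
with activations, approximate every continuous translation equivariant operator on
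$C_0(\R)$, uniformly on compact sets of signals.

\begin{remark}\label{decay}
The decay of the signals cannot be dropped. Let $P$ be a common multiple of
$n_1,\dots,n_k$. Because of the uniform factor in $\Psi$, each $\mathtt A_{n_i}$
replaces a function of $x_1$ with period $2/P$ by its mean. For such a signal $f$,
the output at $x$ of any network built from $\mathtt A_{n_1},\dots,\mathtt A_{n_k}$
depends only on $f(x)$ and on the distribution of $f$. So no such network
distinguishes $\cos(\pi Px_1)$ from $\cos(2\pi Px_1)$ at the origin.
\end{remark}

For bounded signals we therefore allow all the iterates
$\mathtt A_{k_r}\cdots\mathtt A_{k_1}$ of \cite{AY}, with $r\ge0$ and
$k_i\in\mathbb N$, in place of the powers of $A$ in \eqref{net}. Let $\cN'_L$ be the
resulting class, and let $H$ be the group of signed permutations. Let
$\omega_0\not\equiv0$ be a concave modulus of continuity, and put
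\[
K=\{f:\ \|f\|_\infty\le1,\ \ |f(x)-f(y)|\le\omega_0(|x-y|)\text{ for all }x,y\in\R^d\}.
\]
This set is compact in the topology of locally uniform convergence.

\begin{theorem}\label{t5}
Let $T$ be an equivariant operator from $K$ to the bounded functions on $\R^d$ such
that $f\mapsto Tf(0)$ is continuous. Then
\[
\inf_{N\in\cN_2'}\ \sup_{f\in K}\|Nf-Tf\|_\infty=0 .
\]
This is false with $\cN_1'$ in place of $\cN_2'$.
\end{theorem}

\begin{proof}
A network in $\cN_1'$ has the same value at $0$ on the odd signal
$\varepsilon\sin x_1$ as on the zero signal. Both signals lie in $K$ for small
$\varepsilon>0$, and $Tf(x)=\max_{|h|\le1}f(x+h)$ distinguishes them. This proves
the last assertion.

For the first assertion it is enough to approximate at $x=0$, since $K$ is
translation invariant. By Proposition~\ref{p1}(i) and the Stone--Weierstrass
theorem, we must show that if $Nf(0)=Ng(0)$ for all $N\in\cN_2'$, then
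$g=f\circ\gamma$ for some $\gamma\in H$.

Let $\mathcal L\subset L^1(\R^d)$ be the closed span of the kernels of the iterates
with $r\ge1$. It is closed under convolution. Let $\varphi_t$ be the centred
Gaussian density of variance $t$ on $\R$, and put $W_t=\varphi_t^{\otimes d}$. By
the central limit theorem, the kernels of suitable powers of $\mathtt A_n$ converge
weakly to $W_t$ as $n\to\infty$. After applying $\mathtt A_k$ they converge in
$L^1$. Letting $k\to\infty$ gives $W_t\in\mathcal L$.

Write the logarithm of \eqref{mgf} as $\sum_{j\ge1}b_js^{2j}$, and put
$D_j=\sum_i\partial_i^{2j}$. The product formulas for $\sin$, $\sinh$ and $\cosh$
show that $b_j>0$ for odd $j$. For a Schwartz function $u\in\mathcal L$, Taylor's
formula gives the asymptotic expansion
\[
\mathtt A_nu\sim\exp\Big(\sum_jb_jn^{-2j}D_j\Big)u\quad\text{in }L^1
\qquad(n\to\infty).
\]
Its coefficients lie in $\mathcal L$. By induction on $j$, each $b_jD_j$ preserves
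the Schwartz functions in $\mathcal L$. So $D_jW_t\in\mathcal L$ for odd $j$.

To obtain all $j\ge1$, it is enough to show that $\varphi_t^{(2j)}$ lies in the
closed span in $L^1(\R)$ of the functions $\varphi_t^{(2i)}$ with $i$ odd. Let
$w\in L^\infty(\R)$ annihilate the latter. We may take $w$ even. The entire function
$U=\varphi_t*w$ satisfies
\[
U(iz)=U(z),\qquad|U(x+iy)|\le\|w\|_\infty e^{y^2/(2t)} .
\]
For $\varepsilon>0$, the function $U(z)e^{i\varepsilon z^2}$ has order at most $2$.
It is bounded by $\|w\|_\infty$ on the two positive half-axes and on the ray
$y=4\varepsilon tx$, $x>0$. These rays bound two sectors of opening less than
$\pi/2$. By the Phragm\'en--Lindel\"of principle the same bound holds in the first
quadrant. Letting $\varepsilon\to0$, we see that $U$ is bounded, hence constant. So
$w$ annihilates every $\varphi_t^{(2j)}$ with $j\ge1$, and the Hahn--Banach theorem
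gives the claim. The symbols of the $D_j$ generate the $H$-invariant polynomials.
Taking convolutions, we conclude that $P(\partial)W_1\in\mathcal L$ for every
$H$-invariant polynomial $P$.

Now put $u=W_1*f$ and $u'=W_1*g$, and let $\phi$ be continuous. By
Proposition~\ref{p1}(i), the pair $(\phi(u),\phi(u'))$ is a uniform limit of pairs
$(Nf,Ng)$ with $N\in\cN_1'$. Hence
\[
w_\phi=\sum_{\gamma\in H}\big(\phi(u)-\phi(u')\big)\circ\gamma
\]
satisfies $P(\partial)(W_1*w_\phi)(0)=0$ for every $H$-invariant $P$. The function
$W_1*w_\phi$ is analytic and $H$-invariant, so it is zero. Convolution with $W_1$ is
injective on bounded functions, so $w_\phi=0$. As $\phi$ is arbitrary, for each $x$
the number $u'(x)$ is one of the numbers $u(\gamma x)$. That is,
\[
\prod_{\gamma\in H}(u'-u\circ\gamma)=0 .
\]
The factors are analytic, so one of them vanishes identically. For that $\gamma$ we
get $g=f\circ\gamma$.
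\end{proof}

\end{document}
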